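\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Diff}{\mathrm{Diff}_0(\R^d)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ee}{\mathrm{e}}

\title{Vocabulary for Universal Approximation:\\ A Short Proof by Conjugating a Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network can be read as a sentence whose words are mappings. Cai proved that an explicit vocabulary of $O(d^2)$ flow maps suffices to approximate, by composition, every orientation-preserving diffeomorphism $\Psi$ of $\R^d$ uniformly on compact sets. His proof relies on a controllability theorem for diffeomorphisms and on the convergence of a splitting scheme. In this article, we prove the same theorem, for the same vocabulary, in less than two pages. Apart from calculus and linear algebra, we use only the Stone--Weierstrass theorem. The key observation is that $\Psi$ can be recovered from affine maps and the single map $y\mapsto\Psi(\ee\,\Psi^{-1}(y))$, and that approximating this map comes down to $(1+1/n)^n\to\ee$. When the words may be chosen freely, the same observation gives an even shorter proof, with two words in every dimension.
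\end{abstract}

\section{Introduction}

A language expresses unboundedly many meanings with finitely many words. A deep network is also a sequence of simple pieces, but its layers carry real weights, so it draws on infinitely many ``words''. \citet{Cai2024} showed that this is unnecessary. There is a fixed finite set $V$ of affine and leaky-ReLU flow maps whose compositions approximate every orientation-preserving (OP) diffeomorphism of $\R^d$.

The statement is elementary, but the proof has many stages. Control theory replaces the target by a time-dependent flow, and this flow is replaced by a neural ODE. The ODE is discretized by splitting, each split step is factored into up to six maps, and these are split again to reach the vocabulary. It is natural to ask: \emph{how much of this machinery does the theorem need?} We show that one can dispense with time-dependent flows altogether. It is enough to approximate one map, which is a dilation in the coordinates given by the target. Table~\ref{tab:main} compares the two proofs.

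\begin{table}[ht]
\caption{Comparison of the two proofs for the vocabulary $V$.}
\label{tab:main}
\smallskip\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \textbf{\citet{Cai2024}} & \textbf{This paper}\\
\midrule
Reduction of the target & Controllability theorems (cited) & The derivative at one point\\
Affine maps & Matrix logarithms, Lie product formula & Gaussian elimination\\
One neuron & Three cases, up to six factors & One conjugation\\
Density of neurons & Universal approximation (cited) & Stone--Weierstrass\\
Accumulated error & Stability of flows, splitting estimates & A geometric sum\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item We reduce the approximation of a diffeomorphism to that of affine maps and one conjugated dilation (Lemma~\ref{lem:key}).
\item We deduce a short, self-contained proof of Cai's theorem, for his explicit vocabulary and all $d\ge1$ (Theorem~\ref{th:main}), together with its $L^p$ consequence (Corollary~\ref{cor:Lp}).
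\item From the same lemma we obtain an independent proof that a finite vocabulary exists. It has two words, which is the least possible number (Theorem~\ref{th:two}).
\end{enumerate}

\subsection{Related works}

\textbf{Flow maps and control theory.}
The proof of \citet{Cai2024} combines results of \citet{AC2010} and \citet{Caponigro2011} with a splitting construction. We keep his use of the times $1$ and $\sqrt2$. The closest later works are \citet{DuanCai2023}, \citet{CaiDuan2025} and \citet{CaiTai2026}, which study affine fields together with one nonlinear field. The first follows the same route, but obtains affine maps by Gaussian elimination, as we do. The other two invoke the results of the first, after enlarging a family of fields by sums, limits and affine conjugations. We borrow these operations in Lemma~\ref{lem:step}. We apply them to a single small step instead of a flow, so they need no error analysis.

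\textbf{Universal approximation.}
Another route, due to \citet{Teshima2020}, uses the structure theory of diffeomorphism groups to reduce to maps that change one coordinate. \citet{Hwang2023} approximates those maps by leaky-ReLU networks of width $d$. We need neither step. Deriving the density of ridge functions from that of exponentials is a classical argument; see \citet{Pinkus1999} for a survey. The $L^p$ density of diffeomorphisms is due to \citet{BG2003}. We reprove the form we need by shrinking cells and moving points, an idea found in \citet{LLS2023}.

\textbf{Rescaling and linearization.}
The limit $F(tx)/t\to DF(0)x$, for $F(0)=0$, is the standard way to deform a diffeomorphism to a linear map \citep[\S6]{Milnor1965}. The formula in Lemma~\ref{lem:key} is a form of the linearization formula of \citet{Koenigs1884}. There a map is given and the conjugacy is sought. Here the conjugacy is the target, and we choose the map accordingly. We are not aware of an earlier use of this reversal for universal approximation.

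\textbf{Finite generation.}
Finitely generated dense semigroups of mappings go back to \citet{SU1934}; for diffeomorphism groups see \citet{AkhmedovCohen2015}. For smooth targets, the bare existence of a finite vocabulary also follows from a deeper theorem of \citet{LRM2018}, which places any countable set of smooth OP diffeomorphisms of $\R^d$ in a finitely generated group. We do not use it. Our two words adapt the universal translates of \citet{Birkhoff1929}, and give what \citet{KR2007} call a cyclically dense conjugacy class.

\subsection{Outline}

Section~\ref{sec:main} gives the notations, the theorems and the key lemma. Sections~\ref{sec:part1} and~\ref{sec:part2} complete the proof for Cai's vocabulary. Section~\ref{sec:two}, which depends only on Section~\ref{sec:main}, constructs the two-word vocabulary. Section~\ref{sec:conclusion} concludes, and the $L^p$ corollary is proved in the Appendix.

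\section{Notations and main results}\label{sec:main}

\subsection{Preliminaries}

Fix $d\ge1$. Let $\Diff$ be the group of $C^1$ diffeomorphisms of $\R^d$ with positive Jacobian determinant, and let $B_r=\{x:\|x\|\le r\}$. In the space $\cC=C(\R^d,\R^d)$, \emph{convergence and closure always refer to uniform convergence on compact sets}. This topology is separable and is given by the metric $\rho(f,g)=\sum_{k\ge1}2^{-k}\min(1,\sup_{B_k}\|f-g\|)$.

Composition is continuous:
\begin{equation}\label{eq:comp}
f_n\to f,\quad g_n\to g\quad\Longrightarrow\quad f_n\circ g_n\to f\circ g.
\end{equation}
Indeed, $g$ and all the $g_n$ send a given compact set into a common ball, on which $f_n\to f$ uniformly and $f$ is uniformly continuous. A \emph{semigroup} is a subset of $\cC$ that is stable under composition. By \eqref{eq:comp}, the closure of a semigroup is a semigroup.

\subsection{Notations}

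A \emph{vocabulary} is a finite set $V\subset\cC$, and its elements are \emph{words}. The \emph{sentences} form the semigroup
\[
\cH_V=\{\phi_m\circ\dots\circ\phi_1 \mid \phi_1,\dots,\phi_m\in V,\ m\ge1\}.
\]
We write $f^k$ for the $k$-th iterate of a map $f$, and $t_+=\max(t,0)$. The flow map of $\dot x=u(x)$ at time $t\in\R$ is $\phi_u^t$, so $\phi_{-u}^t=\phi_u^{-t}$. With $e_1,\dots,e_d$ the standard basis, Cai's vocabulary of $O(d^2)$ words is
\begin{equation}\label{eq:V}
\begin{aligned}
V&=\big\{\phi^{\tau}_{\pm u} \mid u\in\mathcal U,\ \tau\in\{1,\sqrt2\}\big\},\\
\mathcal U&=\{e_i,\ x_je_i,\ \max(x_i,0)e_i,\ \min(x_i,0)e_i \mid 1\le i,j\le d\}.
\end{aligned}
\end{equation}
Each of these flows changes only the coordinate $x_i$. For $u=e_i$ it adds $t$, and for $u=x_je_i$ with $j\ne i$ it adds $tx_j$. For $u=x_ie_i$ it multiplies $x_i$ by $\ee^t$. The last two fields do the same on the half-space $x_i>0$ or $x_i<0$, respectively, and fix the other half. Mollifying the corner shows that $V\subset\overline{\Diff}$.

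By Gaussian elimination, a matrix of determinant one is a product of elementary shears. Adding a scaling of $x_1$ and translations, we see that
\begin{equation}\label{eq:affine}
\text{every OP affine map is a composition of maps } \phi^t_{e_i} \text{ and } \phi^t_{x_je_i},\quad t\in\R.
\end{equation}

\subsection{Main theorem}

The next two statements contain Theorems~2.2 and~2.6 and Corollary~2.3 of \citet{Cai2024}.\footnote{Targets on $\Omega$ are restrictions of diffeomorphisms of $\R^d$, as in Cai's Theorem~2.2. We take diffeomorphisms to be $C^1$, as \citet{CaiTai2026} do. For merely differentiable maps, see Remark~\ref{rem:reg}.}

\begin{theorem}\label{th:main}
Let $V$ be the vocabulary \eqref{eq:V}. Then $\Diff\subset\overline{\cH_V}$. That is, for every $\Psi\in\Diff$, compact $\Omega\subset\R^d$ and $\varepsilon>0$, there are $\phi_1,\dots,\phi_m\in V$ such that
\[
\|\Psi(x)-\phi_m\circ\dots\circ\phi_1(x)\|<\varepsilon,\qquad\forall x\in\Omega.
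\]
\end{theorem}

\begin{corollary}\label{cor:Lp}
Let $d\ge2$, $p\in[1,\infty)$, and let $\Omega\subset\R^d$ be compact. Then every $f\in\cC$ is a limit in $L^p(\Omega)$ of maps in $\cH_V$.
\end{corollary}

If the words are not prescribed, their number need not grow with $d$.

\begin{theorem}\label{th:two}
There is a set $V_2\subset\Diff$ of two words such that $\Diff\subset\overline{\cH_{V_2}}$.
\end{theorem}

\subsection{Sketch of the proof}

Let $\Lambda(x)=\ee\,x$ be the dilation by Euler's number, and put $\Lambda_\Psi=\Psi\circ\Lambda\circ\Psi^{-1}$. Both theorems rest on the following lemma. On a tiny ball $\Psi$ is nearly affine, and each application of $\Lambda_\Psi$ turns $\Psi(x)$ into $\Psi(\ee\,x)$, so the ball on which we can reproduce $\Psi$ grows.

\begin{lemma}\label{lem:key}
Let $\Psi\in\Diff$. If a closed semigroup $G\subset\cC$ contains $\Lambda_\Psi$ and all OP affine maps, then $\Psi\in G$.
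\end{lemma}

\begin{proof}
Let $A(x)=\Psi(0)+D\Psi(0)x$ and $F=\Psi^{-1}\circ A$. Then $F(x)=x+o(\|x\|)$ as $x\to0$, so $\ee^kF(\ee^{-k}x)\to x$ uniformly on compact sets as $k\to\infty$. By \eqref{eq:comp},
\begin{equation}\label{eq:key}
\Lambda_\Psi^k\circ(A\circ\Lambda^{-k})=\Psi\circ(\Lambda^k\circ F\circ\Lambda^{-k})\longrightarrow\Psi.
\end{equation}
The left-hand side lies in $G$, because $A\circ\Lambda^{-k}$ is OP and affine.
\end{proof}

In the next two sections $G=\overline{\cH_V}$, with $V$ as in \eqref{eq:V}. We check the hypotheses of the lemma in two parts.
\begin{itemize}
\item[] \textbf{Part 1}: $G$ contains the OP affine maps and, to first order, a small step along any continuous vector field.
\item[] \textbf{Part 2}: Repeating one such step approximates $\Lambda_\Psi$.
\end{itemize}

\section{Proof of the construction Part 1}\label{sec:part1}

\subsection{Affine maps and leaky-ReLU maps}

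\begin{lemma}\label{lem:words}
$G$ contains all OP affine maps, and the maps $R_s(x)=x+s\,(x_1)_+e_1$ for $s>-1$.
\end{lemma}

\begin{proof}
For $u\in\mathcal U$, the set $\{t\in\R:\phi_u^t\in G\}$ is closed, is stable under addition, and contains $\pm1$ and $\pm\sqrt2$. Hence it contains all integer multiples of the numbers $(\sqrt2-1)^k\in\Z+\sqrt2\,\Z$. These numbers tend to $0$, so the set is $\R$. Now use \eqref{eq:affine}, and note that $R_s$ is the flow map of $(x_1)_+e_1$ at time $\ln(1+s)$.
\end{proof}

\subsection{A small step along any vector field}

\begin{lemma}\label{lem:step}
For every $v\in\cC$ there are $v_n\in\cC$ such that $v_n\to v$ and $\id+v_n/n\in G$.
\end{lemma}

\begin{proof}
Let $\cT$ be the set of all $v$ with this property. Thus $v\in\cT$ if and only if $\rho(v,G_n)\to0$, where $G_n=\{u\in\cC:\id+u/n\in G\}$ contains $0$. The set $\cT$ is closed, because $\limsup_n\rho(v,G_n)\le\rho(v,v')$ for all $v'\in\cT$.

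(1) \emph{Sums.} Let $u,v\in\cT$, with corresponding sequences $u_n,v_n$. Then $G$ contains
\[
\big(\id+\tfrac1nu_n\big)\circ\big(\id+\tfrac1nv_n\big)
=\id+\tfrac1n\big[v_n+u_n\circ(\id+\tfrac1nv_n)\big].
\]
The bracket tends to $v+u$ by \eqref{eq:comp}, so $u+v\in\cT$.

(2) \emph{Neurons.} Fix $b\in\R$ and $w\in\R^d$ with $w_1>0$. Given $a\in\R^d$ with $w\cdot a=1$, let $M$ be a matrix whose first row is $w$ and whose other rows form a basis of $a^\perp$. Then $M$ is invertible and $Ma=e_1$. We may assume $\det M>0$: this is automatic if $d=1$, and otherwise we can negate the last row. With $L(x)=Mx+be_1$, Lemma~\ref{lem:words} shows that $G$ contains
\[
L^{-1}\circ R_s\circ L:\ x\mapsto x+s\,(w\cdot x+b)_+\,a,\qquad s>-1.
\]
Taking $s=c/n$ for $n>|c|$ gives $(w\cdot x+b)_+\,ca\in\cT$ for every $c\in\R$. The vectors $a$ with $w\cdot a=1$ span $\R^d$. So by (1), $(w\cdot x+b)_+\,a\in\cT$ for \emph{every} $a\in\R^d$.

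(3) \emph{Density.} On a bounded interval, a piecewise linear interpolant of $\ee^t$ is a linear combination of ramps $(t+b)_+$; the constant $1$ is a difference of two ramps there. Since $\cT$ is closed, (1) and (2) give $\ee^{w\cdot x}a\in\cT$ for all $a$ and all $w$ with $w_1>0$. These functions $\ee^{w\cdot x}$ span a real algebra that separates points and has no common zero. By the Stone--Weierstrass theorem \citep[Theorem~7.32]{Rudin1976}, such an algebra is uniformly dense in $C(K,\R)$ for every compact $K$. Applying this to each coordinate gives $\cT=\cC$.
\end{proof}

\section{Proof of the construction Part 2}\label{sec:part2}

\subsection{Approximate the conjugated dilation by repeating one step}

\begin{lemma}\label{lem:repeat}
$\Lambda_\Psi\in G$ for every $\Psi\in\Diff$.
\end{lemma}

\begin{proof}
Let $\Phi=\Psi^{-1}$. Apply Lemma~\ref{lem:step} to the continuous field $v(y)=D\Phi(y)^{-1}\Phi(y)$, and put $h_n=\id+v_n/n\in G$. Since $D\Phi$ is continuous,
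\[
n\big[\Phi(h_n(y))-\Phi(y)\big]
=\int_0^1D\Phi\big(y+\tfrac\theta n v_n(y)\big)\,v_n(y)\,d\theta
\longrightarrow D\Phi(y)v(y)=\Phi(y)
\]
uniformly on compact sets. Substituting $y=\Psi(x)$, we see that $f_n=\Phi\circ h_n\circ\Psi$ has the form
\[
f_n(x)=qx+\tfrac1n r_n(x),\qquad q=1+\tfrac1n,\qquad r_n\to0.
\]
Fix $R>0$ and let $\eta_n=\sup_{B_{3R+2}}\|r_n\|$, which tends to $0$. Once $\eta_n\le1$, we claim that
\begin{equation}\label{eq:geom}
\|f_n^k(x)-q^kx\|\le\eta_n(q^k-1),\qquad x\in B_R,\quad 0\le k\le n.
\end{equation}
This is clear for $k=0$. If it holds for some $k<n$, then $f_n^k(x)\in B_{3R+2}$ because $q^k<3$. The error at step $k+1$ is therefore at most $q\,\eta_n(q^k-1)+\eta_n/n=\eta_n(q^{k+1}-1)$, as claimed.

Take $k=n$ in \eqref{eq:geom}. Since $(1+1/n)^n\to\ee$, we get $f_n^n\to\Lambda$. By \eqref{eq:comp}, the maps $h_n^n=\Psi\circ f_n^n\circ\Phi$, which lie in $G$, converge to $\Lambda_\Psi$.
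\end{proof}

\subsection{Finish the construction}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:words} and~\ref{lem:repeat}, the closed semigroup $G=\overline{\cH_V}$ contains the OP affine maps and $\Lambda_\Psi$. By Lemma~\ref{lem:key}, it contains $\Psi$.
\end{proof}

\begin{remark}
The proof also describes the sentence. Choose $k$ in \eqref{eq:key}, then choose $n$ in Lemma~\ref{lem:repeat}, and finally approximate $A\circ\Lambda^{-k}$ and $h_n$ by sentences $g$ and $h$. By \eqref{eq:comp}, $h^{nk}\circ g$ approximates $\Psi$. Thus an affine prefix followed by one repeated phrase is always enough.
\end{remark}

\section{A vocabulary of two words}\label{sec:two}

The idea is to store a dense sequence of diffeomorphisms in disjoint balls along a line, and to reach them by translation.

\begin{proof}[Proof of Theorem~\ref{th:two}]
(1) Let $\cD$ be the group of maps in $\Diff$ that equal the identity outside a compact set. Multiplying an affine field by a smooth cutoff, equal to $1$ on a large enough ball, does not change its time-$t$ map on a given compact set. So by \eqref{eq:affine}, the closed semigroup $\overline\cD$ contains all OP affine maps, including $\Lambda$. Conjugation by any $\Psi\in\Diff$ preserves $\cD$, and hence $\overline\cD$. Thus $\Lambda_\Psi\in\overline\cD$, and Lemma~\ref{lem:key} gives $\Diff\subset\overline\cD$.

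(2) Let $(g_k)$ be a dense sequence in $\cD$ in which every term recurs infinitely often. Choose $r_k\ge k$ with $g_k=\id$ outside $B_{r_k}$, and positive integers $n_k$ with $n_{k+1}>n_k+r_k+r_{k+1}$. Let $T(x)=x+e_1$. The closed balls $T^{n_k}(B_{r_k})$ are disjoint, and a bounded set meets only finitely many of them. Hence the map
\[
W=T^{n_k}\circ g_k\circ T^{-n_k}\ \text{ on }T^{n_k}(B_{r_k})\quad(k\ge1),\qquad W=\id\ \text{ elsewhere},
\]
belongs to $\Diff$, and $T^{-n_k}\circ W\circ T^{n_k}=g_k$ on $B_k$.

(3) Put $S=W\circ T\circ W^{-1}$ and $V_2=\{S,T^{-1}\}$. Given $\Psi\in\Diff$, step (1) provides a subsequence of $(g_k)$ that converges to $\Psi\circ W$. Along it,
\[
T^{-n_k}\circ S^{n_k}=(T^{-n_k}\circ W\circ T^{n_k})\circ W^{-1}\longrightarrow\Psi.\qedhere
\]
\end{proof}

\begin{remark}
One word $\phi\in\cC$ is never enough on a set $\Omega$ that contains a closed ball $B$ of positive radius. Approximating a contraction of $B$ toward its center gives $\phi^m(B)\subset B$ for some $m\ge1$. Then all iterates of $\phi$ send $B$ into the compact set $\bigcup_{0\le j<m}\phi^j(B)$, so they cannot approximate long translations.
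\end{remark}

\begin{remark}\label{rem:reg}
Neither Lemma~\ref{lem:key} nor this section uses continuity of the derivative. So Theorem~\ref{th:two} holds, with the same proof, if a diffeomorphism and its inverse are only required to be differentiable, which is the literal wording in \citet{Cai2024}. Our proof for the explicit vocabulary uses the $C^1$ hypothesis in Lemma~\ref{lem:repeat}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

This paper derived the finite vocabulary theorem from one observation: a diffeomorphism is recovered from its affine approximation at a point by iterating a conjugated dilation. The observation takes the place of the controllability theorem. It also shortens the error analysis, because the dynamics to be followed is linear in the coordinates of the target.

Like the original proof, ours gives no bound on the length of a sentence. The two vocabularies also have different merits. Cai's words have simple formulas, while $V_2$ is as small as possible but stores a dense sequence in one of its words. It would be interesting to quantify the trade-off between the number of words, their complexity, and the length of sentences.

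\appendix

\section{Proof of Corollary~\ref{cor:Lp}}

Uniform convergence on $\Omega$ implies convergence in $L^p(\Omega)$. By Theorem~\ref{th:main}, it therefore suffices to approximate $f$ in $L^p(\Omega)$ by maps in $\Diff$. (By Theorem~\ref{th:two}, the corollary then holds for $V_2$ as well.) \citet{Cai2024} quotes this fact from \citet{BG2003}. We include a direct argument for completeness.

\begin{proof}
Fix a closed cube $Q\supset\Omega$ and an open ball $U\supset Q\cup f(Q)$, and let $\delta>0$.

(1) Subdivide $Q$ finely and shrink the pieces slightly. This gives disjoint closed cubes $Q_1,\dots,Q_N\subset Q$, with centers $c_i$, such that $\|f-f(c_i)\|<\delta$ on $Q_i$ and $Q\setminus\bigcup_iQ_i$ has measure less than $\delta$. Choose $y_i\in U$ with $\|y_i-f(c_i)\|<\delta$, in such a way that the $2N$ points $c_i,y_i$ are distinct.

(2) For a connected open set $O\subset\R^d$, consider the group of maps in $\Diff$ that fix every point outside $O$. Flows of cut-off constant fields show that its orbits in $O$ are open, so $O$ is a single orbit. Since $d\ge2$, the set $O_i=U\setminus\{c_j,y_j:j\ne i\}$ is connected. Hence some $P_i\in\Diff$ sends $c_i$ to $y_i$ and fixes every point outside $O_i$. The map $P=P_N\circ\dots\circ P_1$ preserves $U$, and $P(c_i)=y_i$ for all $i$.

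(3) Let $u$ be a smooth field with compact support in $U$ such that $u(x)=c_i-x$ on each $Q_i$. For $x\in Q_i$ and $t\ge0$ we have $\phi_u^t(x)=c_i+\ee^{-t}(x-c_i)$. So for large $t$, the map $\Psi=P\circ\phi_u^t\in\Diff$ satisfies $\|\Psi-f\|<3\delta$ on $\bigcup_iQ_i$. Both $\Psi$ and $f$ send $Q$ into $U$, and therefore
\[
\int_\Omega\|\Psi-f\|^p\,dx\le(3\delta)^p\,|Q|+\delta\,(\operatorname{diam}U)^p.
\]
Since $Q$ and $U$ do not depend on $\delta$, the right-hand side tends to $0$ with $\delta$.
\end{proof}

\end{document}
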